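# Off-Policy Interval Estimation with Decomposable Lipschitz Q-Functions: The Discount Factor Sets the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz value iteration turns $n$ off-policy transitions into a provably correct interval for the expected reward, but on a $d$-dimensional state space the interval shrinks only like $n^{-1/d}$. The usual remedy in regression is to assume a sum of low-dimensional Lipschitz terms, which removes $d$ from the exponent. In this work, we determine how much of this remedy survives in off-policy evaluation. For additive Q-functions, a constant target policy and a discount factor $\gamma$ with $\gamma d\notin\mathbb Z$, the optimal worst-case length is $\Theta(n^{-1/\lceil\gamma d\rceil})$. The lower bound holds for every policy, initial distribution and placement of the data, even with contractive dynamics. For an arbitrary pattern of interactions, we express the exact exponent through finite linear programs. Interactions of order $k$ save fewer than $d(1-\gamma)/(\gamma k^2)$ dimensions. The same effective dimension gives the minimax rate for noisy data, up to a logarithm. Finally, selecting the relevant coordinates from the data doubles the dimension whenever $\gamma>1/2$.

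## 1 Introduction

Off-policy evaluation (OPE) asks for the expected reward of a target policy when the available transitions were collected in some other way. When a wrong answer is costly, one wants an interval that is certain to contain the truth. Tang et al. (2020) construct such an interval for deterministic systems, assuming only that the Q-function is $\eta$-Lipschitz. They bound its length, the *gap*, by $2\eta\varepsilon/(1-\gamma)$, where $\varepsilon$ is the covering radius of the data. In $d$ dimensions this radius is at least of order $n^{-1/d}$. They point out the slow decay and suggest that a smaller function class would give smaller gaps. One of their experiments also learns the metric from the data.

In regression, both ideas work. A sum of univariate Lipschitz functions can be learned at the one-dimensional rate, and a sum of $k$-variate terms at the $k$-dimensional rate (Stone, 1985; 1994). The same structure is widely used in reinforcement learning, in factored value functions and value decomposition (Koller & Parr, 1999; Sunehag et al., 2018).

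We show that most of this gain disappears in OPE, and we find exactly how much remains. The table gives the dimension $D$ in the optimal gap $\Theta(n^{-1/D})$, for a constant target policy and all but finitely many $\gamma$.

| Lipschitz Q-function that is | Regression | OPE |
|---|---|---|
| unrestricted | $d$ | $d$ |
| additive | $1$ | $\lceil\gamma d\rceil$ |
| a sum of $k$-variate terms | $k$ | $\rho d+O(1)$, with $\rho$ given by (4) |
| a function of $k\le d/2$ unknown coordinates | $k$ | $2k$, if $\gamma>1/2$ |

For example, at $\gamma=0.95$ the rate $n^{-1/d}$ cannot be improved by assuming additivity when $d\le19$, or by assuming pairwise interactions when $d\le131$.

**Related Work** The closest lower bounds concern linear features. Amortila et al. (2020) observe that a transition carries no information when its feature equals $\gamma$ times the next feature. Zanette (2021) uses this mechanism to show that, for features in a Euclidean ball, even the best data distribution needs exponentially many points to reach constant accuracy. Our Lemma A.1 is a version of their mechanism. On the positive side, Tsitsiklis & Van Roy (1996) show that value iteration tolerates extrapolation that amplifies errors by less than $1/\gamma$. What we add is the exact point at which these two arguments meet for decomposable classes. To our knowledge, the resulting dependence of the exponent on $\gamma$ is new.

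Wang et al. (2021) show that fitted Q-iteration with additive factorization can diverge, whereas our lower bounds apply to all methods. Chen & Qi (2022) obtain regression rates for OPE under conditions that include a bounded transition density. Zhao et al. (2026) study sparse additive Q-functions with trajectory data. Following Tang et al., we place no regularity condition on the dynamics.

Technically, our question concerns sampling discretization of the uniform norm (Kashin et al., 2021). Dai & Prymak (2026) trade the exponent of the sample size against the norming constant for hyperbolic-cross polynomials. Here the constant is needed exactly, because it is compared with $1/\gamma$. We use anchored designs (Kuo et al., 2010), symmetrization (Minsky & Papert, 1969) and discrete Chebyshev extrapolation (Ehlich & Zeller, 1964; Linial & Nisan, 1990).

## 2 Background and Problem Settings

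**Markov Decision Process** The state space is $\mathcal S=[0,1]^d$ with the $\ell_\infty$ distance, and the action set $\mathcal A$ is finite. The evaluator knows the target policy $\pi$, the initial distribution $\mu_0$ and $\gamma\in(0,1)$. The transition function $T$ and the bounded reward $r$ are measurable and unknown. They are deterministic except in Section 4.1. Write $x=(s,a)$ and
$$V_Q(s)=\sum_a\pi(a|s)Q(s,a),\qquad R[Q]=\mathbb E_{s\sim\mu_0}V_Q(s).$$
The Q-function $Q^\pi$ is the unique bounded solution of $Q=r+\gamma V_Q\circ T$, and the expected reward is $R^\pi=R[Q^\pi]$. In particular, for any $T$, any bounded $Q$ is the Q-function of the reward
$$r=Q-\gamma V_Q\circ T.\tag{1}$$

**Decomposable Lipschitz Functions** An *interaction pattern* is a nonempty family $E$ of nonempty subsets of $[d]$. A function of $d$ variables is *$E$-decomposable* if it has the form $\sum_{e\in E}f_e(s_e)$, where $s_e$ collects the coordinates in $e$. We assume that $Q^\pi$ belongs to
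$$\mathcal F_E=\Big\{Q:\ Q(s,a)=\sum_{e\in E}f_{e,a}(s_e),\quad \sum_{e\in E}\|f_{e,a}\|_{\rm Lip}\le\eta\ \text{ for all }a\Big\}.$$
The pattern $\{[d]\}$ gives all functions that are $\eta$-Lipschitz in the state. The pattern of all singletons gives the *additive* class.

**Provably Correct Intervals** At locations $X=\{x_1,\dots,x_n\}$ we observe $r_i=r(x_i)$ and $s_i'=T(x_i)$. Consider the smallest closed interval containing
$$\{R[Q]:\ Q\in\mathcal F_E,\ \ Q(x_i)=r_i+\gamma V_Q(s_i')\ \text{ for all }i\}.\tag{2}$$
It contains $R^\pi$. By (1), every feasible $Q$ comes from an MDP that produces the same data, so no provably correct interval is shorter. Let $W(X)$ be the supremum of its length over MDPs with $Q^\pi\in\mathcal F_E$, and put $W_n=\inf_{|X|\le n}W(X)$. Like the covering radius bound, $W(X)$ depends on the data only through their locations.

**Target Policies** A policy is *constant* if $\pi(\cdot|s)$ does not depend on $s$. It is *switching* if there are two different actions, each taken with probability one on some open cube. Greedy policies are typically switching. Unless stated otherwise, $\pi$ is of one of these types, and constants $c,C>0$ may depend on $d,E,\gamma,\mathcal A,\pi$ but not on $n,\eta,\mu_0$.

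## 3 Main Results

We first define the effective dimension, then show that it gives the optimal gap, and then compute it. Proofs are in the appendix.

### 3.1 Motivation and the Effective Dimension

If $Q$ and $Q'$ are both feasible in (2), then $G=Q-Q'$ satisfies
$$G(x_i)=\gamma V_G(s_i')\quad\text{for all }i.\tag{3}$$
In regression, $G$ would have to vanish on the data. Here the next states can lie anywhere, so in the worst case (3) says only that $G$ stays within $\gamma$ times its extreme values on the data.

Suppose $G$ is a sum of $d$ narrow tents of equal height, one in each coordinate, centered at a state $u$. At a state lying under $j$ of the tents, $G$ is at most $j/d$ of its peak. To exclude this $G$, some data point must be close to $u$ in more than $\gamma d$ coordinates at once.

The following definition extends this count to every pattern. For $z\in\{-1,0,1\}^d$, let $|z|$ be the number of nonzero entries, and let $\mathbf 1=(1,\dots,1)$.

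**Definition 3.1.** For $0\le j\le d$, let $\Lambda_j^{\rm s}$ be the supremum of $P(\mathbf 1)$ over $E$-decomposable $P:\{-1,0,1\}^d\to\mathbb R$ such that $|P(z)|\le1$ whenever $|z|\le j$. Let $\Lambda_j^{\rm c}$ be the same supremum over odd $P$. Write $\Lambda_j=\Lambda_j^{\rm c}$ for a constant policy and $\Lambda_j=\Lambda_j^{\rm s}$ for a switching policy. The *effective dimension* is
$$d_\gamma=\min\{j:\ \gamma\Lambda_j<1\}.$$
We call $\gamma$ *regular* if $\gamma\Lambda_j\neq1$ for all $j$.

Each $\Lambda_j$ is the value of a finite linear program, and $\infty=\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_d=1$. At most $d-1$ discount factors fail to be regular.

### 3.2 Tightness for General Interaction Patterns

**Theorem 3.2.** *Let $1\le j\le d$, and let $\mu_0$ be arbitrary.*

*(i) If $\gamma\Lambda_{j-1}>1$, every $X$ with $|X|\le n$ has $W(X)\ge c\eta n^{-1/j}$.*

*(ii) If $\gamma\Lambda_j<1$, then for all large $n$ there is an $X$ with $|X|\le n$, depending only on $n,j,d,\mathcal A$, such that $W(X)\le C\eta n^{-1/j}$.*

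*Hence, for every regular $\gamma$,*
$$W_n=\Theta\big(\eta\,n^{-1/d_\gamma}\big).$$
*Part (i) with $\Lambda^{\rm c}$ and part (ii) with $\Lambda^{\rm s}$ hold for every target policy.*

The optimal design is a union of $d_\gamma$-dimensional grids, one on each coordinate subspace of that dimension. It varies $d_\gamma$ coordinates jointly, even when no term of the Q-function involves more than one.

### 3.3 Interactions of Order $k$

**Theorem 3.3.** *Let $E$ consist of all $k$-element subsets of $[d]$. Put $\theta=\cos\frac{\pi}{2k}$ for a constant policy and $\theta=1$ for a switching policy, and let*
$$\rho=\frac{1+\theta}{\theta+\cosh\!\big(\tfrac1k\operatorname{arccosh}\tfrac1\gamma\big)}.\tag{4}$$
*Then $\rho d<d_\gamma\le\rho d+C_{k,\gamma}$, where $C_{k,\gamma}$ does not depend on $d$. For $k=1$ we have $d_\gamma=\lfloor\rho d\rfloor+1$, with $\rho=\gamma$ for a constant policy and $\rho=2\gamma/(1+\gamma)$ for a switching policy.*

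Since $\cosh(t/k)-1\le(\cosh t-1)/k^2$, the number of dimensions saved satisfies
$$d-d_\gamma<\frac{(1-\gamma)\,d}{\gamma k^2}.$$
Nothing is saved once $k\ge\sqrt{(1-\gamma)d/\gamma}$. In that range, plain Lipschitz value iteration on a grid already has the optimal rate in $n$.

### 3.4 Equality and Inequality Constraints

Tang et al. relax the equalities in (2) to "$\le$" for the upper endpoint and "$\ge$" for the lower endpoint. They argue that this loses nothing, because the two forms agree when the constraints are imposed everywhere. With finite data, the relaxation can lose the entire gain.

**Proposition 3.4.** *For the additive class, any policy and any $X$ with $|X|\le n$, there are an MDP and an initial state for which the relaxed interval has length at least $\eta n^{-1/d}/(3d(1-\gamma))$.*

Theorem 3.2(ii) holds uniformly in $\mu_0$. So the relaxation is worse by a power of $n$ whenever $d_\gamma<d$.

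## 4 Practical Considerations

Data are rarely exact or placed by design, and the right metric is rarely known. We take these issues in turn.

### 4.1 Noisy Data

Let the $x_i$ be independent and uniform on $\mathcal S\times\mathcal A$, and let rewards and transitions be random. Consider all MDPs with $Q^\pi\in\mathcal F_E$ in which the noise
$$\xi_i=r_i+\gamma V_{Q^\pi}(s_i')-Q^\pi(x_i)$$
satisfies $|\xi_i|\le1$. By the Bellman equation, $\mathbb E[\xi_i\mid x_i]=0$.

**Theorem 4.1.** *Let $\gamma$ be regular and $n$ large. The following hold with constants that may also depend on $\eta$.*

*(i) Some interval of length at most $C(\log n/n)^{1/(d_\gamma+2)}$ covers $R^\pi$ with probability at least $1-1/n$ in every such MDP.*

*(ii) Any interval with coverage at least $0.9$ in every such MDP has, in one of them, length at least $cn^{-1/(d_\gamma+2)}$ with probability at least $0.7$.*

For additive functions and a constant policy, the regression rate $n^{-1/3}$ thus becomes $n^{-1/(2+\lceil\gamma d\rceil)}$, up to a logarithm.

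### 4.2 Random Locations without Noise

For provably correct intervals, uniform locations lose at most $\max_{e\in E}|e|$ dimensions against the best design. They can lose a fraction of a dimension.

**Theorem 4.2.** *Let $X$ consist of $n$ independent uniform points of $\mathcal S\times\mathcal A$.*

*(i) Let $k=\max_{e\in E}|e|$. With probability tending to one, $W(X)\le C\eta(\log n/n)^{1/(d_\gamma+k)}$.*

*(ii) Take the additive class with $d=2$ and a constant policy. Suppose $1/\gamma\notin\mathbb Z$ and put $t=\lfloor1/\gamma\rfloor$. For large $n$, with probability at least $0.9$,*
$$c\eta\,n^{-t/(t+1)}\le W(X)\le C\eta\,(\log n/n)^{t/(t+1)}.$$

In the plane, the best design gives order $1/n$ for all $\gamma<1/2$. The exponent for random locations instead jumps at each of $\gamma=\frac12,\frac13,\frac14,\dots$

### 4.3 On Learning the Metric

The simplest form of metric learning is to select $k$ relevant coordinates. If they are known, the gap has order $n^{-1/k}$. If not, the class in (2) becomes $\bigcup_{|I|=k}\mathcal F_{\{I\}}$.

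**Proposition 4.3.** *For this class with $d\ge2k$, we have $W_n=\Theta(\eta n^{-1/D})$, where*

- *$D=k$ if $\gamma<1/3$, for every policy;*
- *$D=2k-1$ if $1/3<\gamma<1/2$, for constant policies;*
- *$D=2k$ if $\gamma>1/2$, for every policy.*

The upper bound $2k$ comes from comparing candidates in pairs, as in the tournament of Xie & Jiang (2021). The lower bound shows that this doubling cannot be avoided.

## 5 An Explicit Example

For additive functions, the lower bound holds for very regular dynamics and has explicit constants.

**Proposition 5.1.** *Let $\pi,\mu_0$ be arbitrary, $|X|\le n$ and $1\le j\le\lceil\gamma d\rceil$. There are two MDPs with the same contractive transition function, Lipschitz rewards and Q-functions in the additive class that produce the same data on $X$. Their expected rewards differ by at least*
$$\frac\eta5\cdot\frac{\gamma-(j-1)/d}{1-\gamma}\cdot\Big(\tbinom dj\,n\Big)^{-1/j}.$$

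*Proof.* Put $m=j-1<\gamma d$ and $\delta=\frac15\big(\binom djn\big)^{-1/j}$. For $u\in[0,\frac12]^d$, define tents $\phi_l(s)=(1-|s_l-u_l|/\delta)_+$. If $u$ is uniform, the probability that some data state has at least $j$ nonzero tents is at most $n\binom dj(4\delta)^j<1$. Fix a $u$ for which this does not happen.

Let $g=\sum_l\phi_l$, and let $\psi(s)$ be the sum of the $m$ largest values $\phi_l(s)$. Define
$$T(s,a)=u+\delta\,\frac{m-\psi(s)}{\gamma d}\,\mathbf 1,\qquad Q(s,a)=\frac{\eta\delta}d\Big(g(s)+\frac{\gamma d-m}{1-\gamma}\Big).$$
Since $0\le m-\psi<\gamma d$, we have $T(s,a)\in\mathcal S$ and $g(T(s,a))=d-(m-\psi(s))/\gamma$. So (1) gives $r=\frac{\eta\delta}d(g-\psi)$, which vanishes on $X$. The MDPs $(T,r)$ and $(T,0)$ therefore produce the same data. The bound follows from $g\ge0$.

Every order statistic of the $\phi_l$ is $1/\delta$-Lipschitz. Hence $T$ is Lipschitz with constant $L_T=m/(\gamma d)<1$, and $r$ with constant $L_r=\eta(d-m)/d$. ∎

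In this example $L_r/(1-\gamma L_T)=\eta$, which is exactly the choice of $\eta$ recommended by Tang et al.

## 6 Conclusion

We determined how far decomposable structure can improve the gap of Lipschitz value iteration. The exponent is set by the number of coordinates that must be varied jointly before extrapolation amplifies errors by less than $1/\gamma$. For long horizons, that is nearly all of them.

Our lower bounds concern locations chosen independently of the MDP. They do not cover trajectories that follow the dynamics, or added assumptions such as bounded transition densities. We leave open the non-regular discount factors, the exact exponent for other types of policy, the logarithms in Section 4, and the exact exponent in Theorem 4.2(i).

## References

Amortila, P., Jiang, N., and Xie, T. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

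Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

Bollobás, B. and Klee, V. Diameters of random bipartite graphs. *Combinatorica*, 4, 1984.

Chen, X. and Qi, Z. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. *ICML*, 2022.

Dai, F. and Prymak, A. Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679, 2026.

Ehlich, H. and Zeller, K. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86, 1964.

Kashin, B., Konyagin, S., and Temlyakov, V. Sampling discretization of the uniform norm. arXiv:2104.01229, 2021.

Koller, D. and Parr, R. Computing factored value functions for policies in structured MDPs. *IJCAI*, 1999.

Kuo, F., Sloan, I., Wasilkowski, G., and Woźniakowski, H. On decompositions of multivariate functions. *Mathematics of Computation*, 79, 2010.

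Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

Linton, O. and Nielsen, J. A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika*, 82, 1995.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Stone, C. Additive regression and other nonparametric models. *Annals of Statistics*, 13, 1985.

Stone, C. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, 22, 1994.

Sunehag, P. et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.

Tang, Z., Feng, Y., Zhang, N., Peng, J., and Liu, Q. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020. arXiv:2010.15392.

Tsitsiklis, J. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

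Wang, J., Ren, Z., Han, B., Ye, J., and Zhang, C. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.

Zanette, A. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*, 2021.

Zhao, T., Shi, C., Qi, Z., and Wang, L. Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595, 2026.

# Appendix

## A Lower Bound Results

We first turn a function with high peaks into an MDP whose reward vanishes away from the peaks.

**Lemma A.1.** *Let $\kappa>0$, $\kappa G\in\mathcal F_E$ and $\lambda>1/\gamma$. Suppose a measurable $\tau:[-\lambda,\lambda]\to\mathcal S$ satisfies $V_G(\tau(t))=t$. Let $\bar G$ be $G$ clipped to $[-1,1]$. Then some MDP with reward $r=\kappa(G-\bar G)$ has $Q^\pi\in\mathcal F_E$ and $|R^\pi|\ge\kappa(\gamma\lambda-1)/(1-\gamma)$.*

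*Proof.* Let $\beta=\pm(\gamma\lambda-1)/(1-\gamma)$, with the sign chosen so that $\beta R[G]\ge0$. Set
$$Q=\kappa(G+\beta),\qquad T(x)=\tau\Big(\frac{\bar G(x)+(1-\gamma)\beta}\gamma\Big).$$
The argument of $\tau$ has absolute value at most $\lambda$, and $Q\in\mathcal F_E$. Since $\gamma V_Q\circ T=\kappa(\bar G+\beta)$, formula (1) gives the stated reward. Finally, $|R[Q]|\ge\kappa|\beta|$. ∎

We always construct $\tau$ along segments on which $V_G$ is continuous and starts at $\pm\lambda$, taking the first point where $V_G=t$. Its position on the segment is monotone in $t$, so $\tau$ is measurable.

Given $u,v\in\mathcal S$ and $\delta>0$, call coordinate $l$ of a state $s$ *active* if $|s_l-u_l|<\delta$ or $|s_l-v_l|<\delta$.

**Lemma A.2.** *Suppose $\gamma\Lambda_{j-1}>1$. There are cubes $B_+,B_-\subset\mathcal S$ of a common side $b>0$, and $\delta_0>0$, with the following property. For all $u\in B_+$, $v\in B_-$ and $\delta\le\delta_0$, some MDP with $Q^\pi\in\mathcal F_E$ has $|R^\pi|\ge c\eta\delta$ and $|r|\le C\eta\delta$, and has $r(s,a)=0$ whenever $s$ has fewer than $j$ active coordinates. With $\Lambda^{\rm c}$, this holds for every policy.*

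*Proof.* Choose $B_\pm$ and $\delta_0$ so that the closed $\delta_0$-neighborhoods of the two cubes lie in $\mathcal S$ and have disjoint projections on every axis. In the switching case, also require that $\pi$ takes different actions $a_+$ and $a_-$ with probability one on these neighborhoods.

*Step 1: the discrete function.* Take a feasible $P=\sum_eP_e$ for $\Lambda_{j-1}$ with $\lambda=P(\mathbf 1)>1/\gamma$. We arrange that $P(z^0)\le0$ for some $z^0\in\{0,1\}^d$.

If $P$ is odd, take $z^0=0$. In the switching case, first replace $P(z)$ by the even function $P(|z_1|,\dots,|z_d|)$. If $\alpha=\min_{|z|<j}P(z)$ is positive, further replace $P$ by $\lambda(P-\alpha)/(\lambda-\alpha)$. This keeps $P(\mathbf 1)=\lambda$, and its values on $|z|<j$ lie in $[0,1]$ and include $0$.

*Step 2: the Lipschitz function.* For $s\in\mathcal S$, let $Z(s)\in\{-1,0,1\}^d$ have independent entries with
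$$\Pr(Z_l=1)=\Big(1-\frac{|s_l-u_l|}\delta\Big)_+,\qquad\Pr(Z_l=-1)=\Big(1-\frac{|s_l-v_l|}\delta\Big)_+.$$
At most one of these is nonzero. Put $g(s)=\mathbb EP(Z(s))$. If $s$ has fewer than $j$ active coordinates, then $|Z(s)|<j$, so $|g(s)|\le1$.

The law of $Z_l$ is $2/\delta$-Lipschitz in $s_l$ in total variation. Hence $\mathbb EP_e(Z_e)$ is a function of $s_e$ with Lipschitz norm at most $4|e|\|P_e\|_\infty/\delta$. Let $K=4\sum_e|e|\|P_e\|_\infty$ and $\kappa=\eta\delta/K$.

*Step 3: the MDP.* In the odd case put $G(s,a)=g(s)$, so that $V_G=g$ for every policy. In the switching case put $G(s,a_+)=g(s)$, and $G(s,a)=-g(s)$ for $a\ne a_+$. In both cases $\kappa G\in\mathcal F_E$.

On the segment from $u$ to $u+\delta(\mathbf 1-z^0)$, the function $V_G$ moves continuously from $\lambda$ to $P(z^0)\le0$. On the segment from $v$ to $v+\delta(\mathbf 1-z^0)$, it moves continuously from $-\lambda$ to $-P(z^0)\ge0$. So Lemma A.1 applies. Its reward is bounded by $\kappa\|P\|_\infty$ and vanishes where $|g|\le1$. ∎

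**Proof of Theorem 3.2(i).** Draw $u$ and $v$ independently and uniformly from $B_+$ and $B_-$. The coordinates of a fixed state are active independently, each with probability at most $4\delta/b$. So the probability that some data state has at least $j$ active coordinates is at most $n\binom dj(4\delta/b)^j$.

This is less than one for $\delta=c_0n^{-1/j}$ with $c_0\le\delta_0$ small. For some $u,v$, the MDP $(T,r)$ of Lemma A.2 therefore produces the same data as $(T,0)$. Their expected rewards differ by at least $c\eta\delta$. ∎

## B Upper Bound Results

For $u,v,y\in\mathcal S$ and $z\in\{-1,0,1\}^d$, let $w_y(z)$ be the state whose $l$-th coordinate is $u_l$, $y_l$ or $v_l$ according as $z_l$ is $1$, $0$ or $-1$. For a function $G$ and $h>0$, write
$$m_-=\inf V_G,\qquad m_+=\sup V_G,\qquad J_h=[\gamma m_--h,\ \gamma m_++h].$$
A *bin* is one of $N$ equal intervals partitioning $[0,1]$.

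**Lemma B.1.** *Let $G=Q-Q'$ with $Q,Q'\in\mathcal F_E$, and let $\gamma\Lambda_j<1$. Suppose that for all $u,v\in\mathcal S$ there is a distribution $\nu$ on $\mathcal S$ such that*
$$P_a(z):=\mathbb E_{y\sim\nu}\,G(w_y(z),a)\in J_h\quad\text{for all }a\text{ and all }|z|\le j.$$
*Then*
$$|R[G]|\le\|V_G\|_\infty\le\frac{3\Lambda_jh}{(1-\gamma)(1-\gamma\Lambda_j)}.$$
*With $\Lambda^{\rm s}$, this holds for every policy.*

*Proof.* Each $P_a$ is $E$-decomposable, with $P_a(\mathbf 1)=G(u,a)$ and $P_a(-\mathbf 1)=G(v,a)$. By Definition 3.1,
$$|G(u,a)|\le\Lambda_j^{\rm s}(\gamma\|V_G\|_\infty+h)\quad\text{for all }u,a.$$
As $\|V_G\|_\infty\le\|G\|_\infty$, rearranging proves the claim with $\Lambda^{\rm s}$.

Now let $\pi$ be constant and put $P=\sum_a\pi(a)P_a$. Then $P(z)\in J_h$ for $|z|\le j$. On this set, the odd function $P(z)-P(-z)$ is bounded by the length of $J_h$. Therefore
$$V_G(u)-V_G(v)\le\Lambda_j^{\rm c}\big(\gamma(m_+-m_-)+2h\big).$$
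Taking the supremum over $u,v$ gives $m_+-m_-\le2\Lambda^{\rm c}_jh/(1-\gamma\Lambda^{\rm c}_j)$.

The number $P(0)$ lies in both $J_h$ and $[m_-,m_+]$. So $m_-\le\gamma m_++h$ and $m_+\ge\gamma m_--h$. These give $(1-\gamma)\max(m_+,-m_-)\le m_+-m_-+h$, and the claim follows. ∎

**Proof of Theorem 3.2(ii).** For each action and each $j$-element set $I\subseteq[d]$, take all states whose coordinates are bin centers on $I$ and zero off $I$. This uses $|\mathcal A|\binom djN^j$ points. Choose the largest $N$ for which this is at most $n$.

Let $G$ be the difference of two feasible functions in (2). It is $2\eta$-Lipschitz in the state. For $|z|\le j$, the state $w_0(z)$ is within $1/(2N)$ of a design state. By (3), Lemma B.1 applies with $\nu$ the point mass at $0$ and $h=\eta/N$. ∎

## C Additional Proofs

**Proof of Theorem 3.3.** Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $1\le j\le d$, put
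$$p_*(t)=\mathsf T_k\big((1+\theta)t/j-\theta\big).$$
We claim that
$$\Lambda_j\ge p_*(d),\qquad\text{and}\qquad\Lambda_j\le\frac{p_*(d)}{1-k^2/j}\ \text{ if }j>k^2.\tag{5}$$

For the first inequality, note that $|p_*|\le1$ on $[0,j]$. In the switching case, take $P(z)=p_*(\sum_lz_l^2)$. In the constant case $p_*(0)=0$, so $p_*(t)=tq(t)$ for a polynomial $q$. Take the odd function $P(z)=(\sum_lz_l)\,q(\sum_lz_l^2)$. In both cases every monomial involves at most $k$ coordinates, $|P(z)|\le|p_*(|z|)|$, and $P(\mathbf 1)=p_*(d)$.

For the second, restrict a feasible $P$ to $\{0,1\}^d$, where it is a multilinear polynomial of degree at most $k$. A monomial of degree $i$ has average $\binom ti/\binom di$ over $|z|=t$. So the average of $P$ over $|z|=t$ is a polynomial $p(t)$ of degree at most $k$. It satisfies $p(d)=P(\mathbf 1)$ and $|p(t)|\le1$ for $t=0,\dots,j$. If $P$ is odd, then $p(0)=0$.

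Let $\|p\|$ be the supremum norm on $[0,j]$. Markov's inequality for polynomials states that $\|p'\|\le2k^2\|p\|/j$. Every point is within $1/2$ of an integer, so $\|p\|\le1+k^2\|p\|/j$.

Now interpolate at $k+1$ nodes. In the switching case, use the $k+1$ points of $[0,j]$ where $p_*$ alternates between $\pm1$. In the constant case, use the $k$ such points in $(0,j]$ together with $0$, where $p$ and $p_*$ both vanish. The last node is $j$, and $p_*(j)=1$. At $t=d\ge j$, the Lagrange basis polynomials alternate weakly in sign, and the last is positive. Hence $p(d)\le\|p\|\,p_*(d)$, which proves (5). For $k=1$ we have $\|p\|\le1$ directly, so $\Lambda_j=p_*(d)$.

Finally, $\gamma p_*(d)=F(j/d)$, where $F(x)=\gamma\mathsf T_k((1+\theta)/x-\theta)$. This function has negative derivative on $(0,1]$, and $F(\rho)=1$. The first inequality in (5) gives $d_\gamma>\rho d$, and the exact value for $k=1$ follows too. For $j=\lceil\rho d+C\rceil$ with $C=C(k,\gamma)$ large, we have $F(j/d)<1-k^2/j$ for all large $d$. So $d_\gamma\le j$. The remaining $d$ are covered by enlarging the constant. ∎

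**Proof of Proposition 3.4.** Put $h=n^{-1/d}/3$. The cubes of radius $h$ around the data states have total volume less than one, so some $u$ is at distance at least $h$ from all of them. Take $T\equiv u$, $r\equiv0$ and initial state $u$. The additive function
$$Q(s,a)=\frac\eta d\Big(\frac h{1-\gamma}-\|s-u\|_1\Big)$$
satisfies $Q(x_i)\le\gamma V_Q(u)$ for all $i$. So the relaxed upper endpoint is at least $\eta h/(d(1-\gamma))$. The lower endpoint is at most $0$. ∎

**Proof of Theorem 4.1.** Put $j=d_\gamma$.

(i) We use marginal averages, in the spirit of Linton & Nielsen (1995). A *slab* fixes the action and restricts at most $j$ coordinates to one bin each. There are at most $|\mathcal A|2^dN^j$ slabs, each of probability at least $N^{-j}/|\mathcal A|$. Let $n_B$ be the number of data points in slab $B$, and let $\operatorname{avg}_B$ denote the average under the uniform law on $B$. Report the smallest closed interval containing $R[Q]$ for all $Q\in\mathcal F_E$ with
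$$\Big|\operatorname{avg}_BQ-\frac1{n_B}\sum_{x_i\in B}\big(r_i+\gamma V_Q(s_i')\big)\Big|\le\frac1N\quad\text{for every slab }B.\tag{6}$$
If some slab is empty or no $Q$ qualifies, report $\{0\}$.

For $Q=Q^\pi$, the summands equal $Q^\pi(x_i)+\xi_i$. Given which indices fall in $B$, they are independent, have mean $\operatorname{avg}_BQ^\pi$, and deviate from it by at most $1+\eta$. By the Chernoff and Hoeffding bounds, a given slab is empty or violates (6) with probability at most $3\exp(-c_1n/N^{j+2})$. Take $N=\lfloor c_2(n/\log n)^{1/(j+2)}\rfloor$ with $c_2$ small. A union bound gives coverage at least $1-1/n$.

If $G$ is the difference of two functions satisfying (6), then $\operatorname{avg}_BG\in J_{2/N}$ for every slab. For uniform $\nu$ and $|z|\le j$, the number $\mathbb E_{y\sim\nu}G(w_y(z),a)$ is within $2\eta/N$ of a slab average. Lemma B.1 with $h=2(1+\eta)/N$ bounds the length.

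(ii) Take the MDP $(T,r)$ of Lemma A.2 for any fixed $u,v$, and the MDP $(T,0)$. In both, let the observed reward take values $\pm\frac12$ with the given mean. For small $\delta$ this is possible, and $|\xi_i|\le1$.

At location $x$, the Kullback–Leibler divergence of the first reward law from the second is at most $4r(x)^2$. The set where $r\ne0$ has probability at most $\binom dj(4\delta)^j$. So the divergence between the two samples is at most $Cn\delta^{j+2}$. For $\delta=c_0n^{-1/(j+2)}$ with $c_0$ small, Pinsker's inequality bounds their total variation distance by $0.1$. Under $(T,0)$, the interval therefore contains both expected rewards with probability at least $0.7$. They differ by at least $c\eta\delta$. ∎

**Proof of Theorem 4.2(i).** We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of subsets of a finite probability space with VC dimension at most $D$, it gives an absolute constant $C_0$ with the following property. With probability at least $1-1/n$, every set in the class of probability above $C_0D\log n/n$ contains one of $n\ge2$ independent samples.

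Put $j=d_\gamma$, and let $G$ be the difference of two feasible functions in (2). Partition $\mathcal S$ into $N^d$ cells, and let $\tilde G(s,a)$ be the value of $G(\cdot,a)$ at the center of the cell of $s$. Then $|\tilde G-G|\le\eta/N$, so $\tilde G(x_i)\in J_{\eta/N}$ by (3).

All such $\tilde G$, together with the constants, lie in one vector space of dimension at most $D=|\mathcal A||E|N^k$. The sets $\{f>0\}$ with $f$ in this space have VC dimension at most $D$. Choose $N$ of order $(n/\log n)^{1/(j+k)}$ so that
$$C_0D\log n/n\le N^{-j}/(3^{d+1}|\mathcal A|).$$
The set $\{\tilde G\notin J_{\eta/N}\}$ is a union of two such sets, neither containing a data point. Let $U$ be the union of the cells on which $\tilde G\notin J_{\eta/N}$ for some action. On the event of the $\varepsilon$-net theorem, $\operatorname{vol}(U)<3^{-d}N^{-j}$ for every $G$.

Fix $u,v$ and let $y$ be uniform. For $|z|\le j$, the state $w_y(z)$ falls in any given cell with probability at most $N^{j-d}$. So it falls in $U$ with probability less than $3^{-d}$, and some $y$ avoids $U$ for all such $z$. Apply Lemma B.1 with $\nu$ the point mass at this $y$ and $h=2\eta/N$. ∎

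**Proof of Theorem 4.2(ii).** Here $\gamma t<1<\gamma(t+1)$. The argument parallels the diameter thresholds for random bipartite graphs (Bollobás & Klee, 1984).

*Upper bound.* For each action, form a bipartite graph on the bins of the two axes, with one edge for each data point that has this action. Split the data into $t$ batches of size $\lfloor n/t\rfloor$, and put $\Delta=\lfloor n/t\rfloor/(|\mathcal A|N)$. Take $N=\lfloor c_1(n/\log n)^{t/(t+1)}\rfloor$, with $c_1$ so small that $(\Delta/4)^t\ge N\log n$. Then $\Delta$ grows polynomially in $n$.

Fix an action and a starting bin, and let $U_0$ consist of that bin. Let $U_i$ be the set of neighbors of $U_{i-1}$ through batch $i$. While fewer than $N/2$ neighbors have been found, each point of the batch finds a new one with probability at least $|U_{i-1}|/(2N|\mathcal A|)$. By the Chernoff bound,
$$|U_i|\ge\min\{N/2,\ \Delta|U_{i-1}|/4\}$$
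except with probability $e^{-\Delta/16}$. If this holds for all $i<t$, a given bin on the appropriate axis is missing from $U_t$ with probability at most
$$\exp(-\Delta|U_{t-1}|/N)\le\max\{e^{-\Delta/2},n^{-4}\}.$$
By a union bound, with probability tending to one, every pair of bins of the appropriate parity is joined by a walk of length $t$ in every graph.

Let $G$ be the difference of two feasible functions, write $G(s,a)=f_1(s_1)+f_2(s_2)$ for a fixed $a$, and put $h=\eta/N$. Identify bins with their centers. By (3), each edge $(p,q)$ has $f_1(p)+f_2(q)\in J_h$. Take alternating sums along the walks.

- For odd $t$, all values $f_1(p)+f_2(q)$ at centers lie in one interval of length $t|J_h|$.
- For even $t$, each of $f_1,f_2$ varies by at most $t|J_h|/2$ over the centers.

So each $G(\cdot,a)$ has oscillation at most $t|J_h|+2h$. Since $\pi$ is constant, so does $V_G$:
$$m_+-m_-\le\gamma t(m_+-m_-)+2(t+1)h.$$
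As $\gamma t<1$, all these oscillations are $O(h)$. Every action has a data point, so (3) gives $\|G\|_\infty\le\gamma\|V_G\|_\infty+O(h)$. Hence $\|V_G\|_\infty=O(h)$.

*Lower bound.* Take two copies of $[0,1]$, in which moving from $p$ to $p'$ costs $|p-p'|/\delta$. For each data state, add a link of cost $1$ between its first coordinate in the first copy and its second coordinate in the second copy. Let $f$ be the least cost of reaching a point from either origin, truncated at $t+1$. Let $f_1,f_2$ be its restrictions to the two copies. They are $1/\delta$-Lipschitz, and $G(s,a)=f_1(s_1)-f_2(s_2)$ satisfies $|G|\le1$ on $X$.

Let $p$ be uniform in one copy, and put $q=2(t+1)\delta$. If $f(p)<t+1$, then $p$ is reached by $i\le t$ distinct links and $i+1$ moves, each shorter than $(t+1)\delta$. For a fixed sequence of links, these $i+1$ conditions involve disjoint sets of independent uniform variables, so together they have probability at most $q^{i+1}$. Therefore
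$$\Pr\big(f(p)<t+1\big)\le\sum_{i=0}^tn^iq^{i+1}.$$
Choose $\delta$ so that $q=n^{-t/(t+1)}/(50(t+1))$. The sum is then at most $1/50$. With probability at least $0.96$, both $f_1$ and $f_2$ attain $t+1$. They also vanish at $0$, so the continuous function $V_G$ attains $\pm(t+1)$.

Apply Lemma A.1 with $\lambda=t+1$ and $\kappa=\eta\delta/2$. Its reward vanishes on $X$, so $W(X)\ge c\eta\delta$. ∎

**Proof of Proposition 4.3.** Any two members of the class lie in a common $\mathcal F_{\{I,I'\}}$, and the design of Theorem 3.2(ii) does not depend on $I,I'$. So the upper bound holds with exponent $1/j$ if $\gamma\Lambda_j<1$ for every pattern $\{I,I'\}$.

Conversely, write the Q-function constructed for Theorem 3.2(i) with this pattern as $Q_I+Q_{I'}$. With the same $T$, formula (1) realizes $Q_I$ and $-Q_{I'}$ by two MDPs in the class whose rewards agree on $X$. So the lower bound holds with exponent $1/j$ if $\gamma\Lambda_{j-1}>1$ for some pair.

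It remains to bound the $\Lambda_j$. Let $1_I$ be the indicator vector of $I$. Every $\{I,I'\}$-decomposable $P$ satisfies
$$P(\mathbf 1)=P(1_{I\cup I'})=P(1_I)+P(1_{I'})-P(1_{I\cap I'}).$$
Thus $\Lambda^{\rm s}_k\le3$ and $\Lambda^{\rm s}_{2k}=1$. Also $\Lambda^{\rm c}_{2k-1}\le2$: either $|I\cup I'|\le2k-1$, or the last term is $P(0)=0$.

For the reverse bounds, let $\chi_I(z)$ be $1$ if $z_I$ is all ones, $-1$ if it is all minus ones, and $0$ otherwise.

- Multiples of $\chi_I$ give $\Lambda^{\rm c}_{k-1}=\infty$.
- If $|I\cap I'|=1$, then $2\chi_I+2\chi_{I'}-\chi_{I\cap I'}$ gives $\Lambda^{\rm c}_{2k-2}\ge3$. Indeed, for $|z|\le2k-2$ at most one of $\chi_I,\chi_{I'}$ is nonzero, and $\chi_{I\cap I'}$ then equals it.
- If $I\cap I'=\emptyset$, then $\chi_I+\chi_{I'}$ gives $\Lambda^{\rm c}_{2k-1}\ge2$.

Theorem 3.2 now yields the three cases. ∎
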